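# Online Decentralized Detection When Training Shares the Sensor Links: A Cube-Root Rate and the Value of One Spare Symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor networks that classify signals from quantized measurements can be trained online with kernel methods. However, the updates are computed from unquantized observations, which the fusion center never receives. In this paper, we ask how fast a network can learn when its training information must cross the same $K$-ary links that carry the quantizer outputs. We consider $M\ge3$ sensors with $L\ge9K$ possible observations each. Their accuracy over $N$ time instances is compared with that of the best fixed $K$-level quantizers and count-kernel decision function. For $L\le N\le 8^ML$, we prove that the minimax accuracy gap is $(L/N)^{1/3}$, up to factors polynomial in $M$, $K$ and $\ln L$. The lower bound allows unlimited sensor memory, unlimited feedback and arbitrary fusion rules. Adding a single symbol to each link restores the centralized rate $(L/N)^{1/2}$, and we determine the whole tradeoff when that symbol is available only periodically. Without sensor memory, learning takes time exponential in $M$, even over much larger link alphabets.

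## I. Introduction

In decentralized detection, each sensor of a wireless sensor network (WSN) quantizes its observation, and a fusion center infers a class label from the resulting symbols. When the data distribution is unknown, both the quantizers and the decision function must be learned. Nguyen, Wainwright and Jordan [2] did this in batch form with marginalized kernels, and Wang et al. [3] added sensor selection. Hanna et al. [4] studied the computational complexity of a related batch design problem.

Guo, Raj, Love and Brinton [1] moved the problem online. Their multi-sensor online kernel scalar quantization (MSOKSQ) algorithm retrains the network after every sample, while the network is classifying. In their system model, only the quantized vector $\mathbf q_n$ reaches the fusion center. Their updates, however, depend on the unquantized vector $\mathbf x_n$. A batch training set can be collected before deployment, but online training data must travel over links that are already in use. We therefore ask: *how much accuracy is lost when training and classification share the sensor links?*

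Work on communication-limited online learning, e.g., [5], [6], bounds a budget reserved for training, so it does not capture this conflict. Regret of order $N^{2/3}$ is familiar from partial monitoring [7], where good actions can be uninformative by assumption. Here every label is revealed, and the network always observes its own loss. Moreover, sensors with memory may hide training data in their ordinary messages, much as players signal through their actions in [8]. A lower bound must cover all such codes. The value of one extra message has appeared before in [9], which studies consistency when the training examples are divided among the sensors. We are not aware of earlier regret bounds for the question above.

**Summary of contributions.**

- We give strategies with regret of order $L^{1/3}N^{2/3}$ over $K$-ary links, and of order $\sqrt{rLN}$ when one spare symbol is available at every $r$th time instance (Theorem 1).
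- We prove that the better of these rates is optimal for $L\le N\le8^ML$ and every $r$, up to factors polynomial in $M$, $K$ and $\ln L$ (Theorem 2 and Corollary 1). This converse is our main result. The exponent $2/3$ is already necessary for i.i.d. data and one-bit quantizers.
- We show that quantizers which are programmed by the fusion center and store no observations need exponentially many samples (Theorem 3).

The converse rests on a data distribution under which exponentially many quantizer designs are accurate, yet any unpredictable message is costly. We combine it with the two-party information inequality of [10], [11], applied to one sensor at a time.

Section II describes the network, and Section III defines the performance criterion. Section IV develops the learning strategies. Section V proves the lower bounds, and Section VI concludes.

## II. System Model and Preliminaries

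### A. Sensor Network Model

There are $M$ sensors with a common observation alphabet $\mathcal X$ of size $L$. The quantization alphabet is $\mathcal Q=\{0,\dots,K-1\}$, where $2\le K\le L$. Each time instance $n=1,\dots,N$ proceeds as follows.

1. Sensor $m$ observes $x_{m,n}\in\mathcal X$.
2. The sensors simultaneously send one symbol $q_{m,n}$ each, without noise.
3. The fusion center predicts $\hat y_n\in\{-1,1\}$.
4. The label $y_n$ is revealed, and the fusion center may broadcast anything it knows.

All parties share a random seed that is independent of the data. We may take it to be finitely valued, since there are finitely many deterministic strategies. The prediction is any function of the seed, the symbols received so far and the earlier labels.

For a *sensor with memory*, $q_{m,n}$ is any function of the seed, all earlier symbols and labels, and $x_{m,1},\dots,x_{m,n}$. A *memoryless sensor* may not use $x_{m,1},\dots,x_{m,n-1}$. The memoryless case includes randomized rules $P_{m,n}(q\mid x)$ set by the fusion center.

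Ordinarily $q_{m,n}\in\mathcal Q$. We say that the links have *spare period* $r\in\{1,2,\dots,\infty\}$ if one more symbol, denoted $*$, may be sent whenever $r$ divides $n$. Thus $r=\infty$ gives $K$-ary links, and $r=1$ gives $(K+1)$-ary links.

### B. Kernel and Decision Function

The weighted count kernel of [1], [3] is $k_{\mathbf w}(\mathbf q,\mathbf q')=\sum_m w_m^2\mathbb 1(q_m=q'_m)$. For positive weights, its decision functions are exactly the additive functions $\sum_m f_m(q_m)$.

**Definition 1.** A *design* is a classifier
$$h(\mathbf x)=\operatorname{sgn}\sum_{m=1}^M f_m(\phi_m(x_m)),$$
where $\phi_m:\mathcal X\to\mathcal Q$, $f_m:\mathcal Q\to\mathbb R$ and $\operatorname{sgn}0=1$. We write $\mathcal D$ for the set of designs and $\Gamma=\ln|\mathcal D|$.

There are $K^{ML}$ tuples of quantizers. By Sauer's lemma, the additive functions produce at most $(K^M+1)^{MK}$ sign patterns. Also, $\mathcal D$ contains every binary function of $x_1$. Hence
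$$1\le L\ln2\le\Gamma\le3M^2L\ln K.\tag{1}$$

Entropy $H$, mutual information $I$ and relative entropy $D$ are measured in nats.

## III. Estimation Model

### A. Prior Work: Training With Unquantized Observations

The analysis in [1] compares the average regularized surrogate risk of MSOKSQ with a batch risk. The subgradients in [1, Propositions 1 and 2] involve the raw observations, so that analysis does not charge for their transmission. Our results do not contradict it.

We use the metric of the experiments in [1], the fraction of correct online predictions. For a sequence $\mathcal S=((\mathbf x_n,y_n))_{n=1}^N$, the *regret* is
$$\operatorname{Reg}(\mathcal S)=\mathbb E\sum_{n=1}^N\mathbb 1(\hat y_n\ne y_n)-\min_{h\in\mathcal D}\sum_{n=1}^N\mathbb 1(h(\mathbf x_n)\ne y_n).$$
Thus $\operatorname{Reg}(\mathcal S)/N$ is the expected accuracy gap. Fixed randomized quantizers would not strengthen the benchmark, since their expected error count is an average over deterministic ones.

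For any losses $c_1,\dots,c_J\in[0,1]^{\mathcal D}$, exponential weights produces distributions $\pi_j$, depending only on $c_1,\dots,c_{j-1}$, such that [12, Theorem 2.2]
$$\sum_j\langle\pi_j,c_j\rangle-\min_h\sum_jc_j(h)\le\sqrt{J\Gamma/2}.\tag{2}$$
A fusion center that learns $\mathbf x_n$ for free therefore has regret at most $\sqrt{N\Gamma/2}$. For $N\ge L$, order $\sqrt{LN}$ is also necessary, by the standard random-label argument on $L$ shattered points.

### B. Problem Formulation With Shared Links

Let $R_r(N)$ be the infimum of $\max_{\mathcal S}\operatorname{Reg}(\mathcal S)$ over strategies with sensor memory and spare period $r$. Let $R^{\mathrm{ml}}_{K'}(N)$ be the corresponding quantity for memoryless sensors with $K'\ge K$ symbols per link. In both cases the benchmark is the $K$-level class $\mathcal D$.

## IV. Online Learning Methodology

### A. Obtaining the Design for Each Frame

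We divide time into frames and train on one sample per frame. Sampling once per frame [13] and interleaving learners to absorb delay [14] are standard devices. Let $b=\lceil\log_2(2ML)\rceil$.

**Algorithm 1** (frame length $\tau$). Keep two copies of exponential weights, one for odd frames and one for even frames. For each frame $j=1,\dots,\lfloor N/\tau\rfloor$:

1. Draw a design $h_j$ from the distribution $\pi_j$ of the appropriate copy, and deploy it.
2. Draw an independent uniform time $n_j$ in the frame. Sensor $m$ stores $x_{m,n_j}$ as $b$ bits.
3. Upload these bits during frame $j+1$. Let $\zeta_j$ indicate that all $M$ uploads finish.
4. Give that copy the loss $c_j(h)=\zeta_j\mathbb 1(h(\mathbf x_{n_j})\ne y_{n_j})$.

**Lemma 1.** *Suppose each $\zeta_j$ is Bernoulli with a fixed mean $p\ge1/2$ and is independent of $(\pi_j,n_j)$. Suppose also that the prediction follows $h_j$ at all but $b_0$ times in frame $j$. Then*
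$$\operatorname{Reg}(\mathcal S)\le3\sqrt{N\tau\Gamma}+b_0N/\tau.$$

*Proof.* The claim is trivial if $\tau>N$. Otherwise, let $J=\lfloor N/\tau\rfloor$. The last upload is never used, so we may regard $\zeta_J$ as a fictitious independent coin.

Applying (2) to both copies gives $\sum_j(\langle\pi_j,c_j\rangle-c_j(h))\le\sqrt{J\Gamma}$ for every $h$. The expectation of the left side is $p/\tau$ times the expected excess error count of the designs $h_j$ over $h$. That excess is therefore at most $2\tau\sqrt{J\Gamma}\le2\sqrt{N\tau\Gamma}$. The final incomplete frame adds at most $\tau\le\sqrt{N\tau\Gamma}$, and the exceptional times add at most $b_0N/\tau$. ∎

### B. Delivering the Training Samples

The upload can either interrupt classification or use the spare symbol. A third option is to upload nothing and learn from the observed losses.

**Theorem 1.** *For all $N$ and $r$,*
$$R_r(N)\le\min\Big\{N,\ 6(b\Gamma)^{1/3}N^{2/3},\ 9\sqrt{rKb\Gamma N},\ \sqrt{3L^M\Gamma N}\Big\}.$$
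*The last term also bounds $R^{\mathrm{ml}}_K(N)$.*

*Proof.* *Interruption.* Use the first $b$ times of each frame for the upload, so that $p=1$ and $b_0=b$. We may assume $N>b\Gamma$, since otherwise the second term exceeds $N$. Lemma 1 with $\tau=\lceil(b^2N/\Gamma)^{1/3}\rceil>b$ gives the second term.

*Spare symbol.* For finite $r$, take $\tau=8rKb$. Whenever $*$ is available, the seed supplies independent uniform symbols $v_{m,n}\in\mathcal Q$. For classification, the fusion center reads a $*$ from sensor $m$ as $v_{m,n}$. A sensor whose quantizer output equals $v_{m,n}$ sends $v_{m,n}$ or $*$ according to its next stored bit. Otherwise it sends its quantizer output. The fusion center recovers both the output and the bit, so $b_0=0$.

Whatever the data and the past, the numbers of such opportunities in a frame are independent $\mathrm{Bin}(8Kb,1/K)$ variables. By the Chernoff bound, each is below $b$ with probability at most $e^{-b}\le1/(2M)$. Hence $p\ge1/2$, and Lemma 1 gives the third term.

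*No upload.* For a finite action set $\mathcal A\subset\mathbb R^d$ and linear losses in $[-1,1]$, expected regret $2\sqrt{3Nd\ln|\mathcal A|}$ is attainable when only the incurred losses are observed [15, Theorem 4]. View each design as a vector in $\{-1,1\}^{L^M}$. The loss $-y_nh(\mathbf x_n)=2\cdot\mathbb 1(h(\mathbf x_n)\neq y_n)-1$ is linear in $h$, and it is observed for the deployed design. This gives the last term with memoryless sensors. ∎

## V. Theoretical Analysis

We first construct the hard distributions (Section V-A) and study how quantizers behave on them (Section V-B). We then turn a low-regret strategy into a short communication protocol (Section V-C) and derive the rates (Section V-D).

The idea is as follows. Discovering an accuracy gain of size $\varepsilon$ requires about $\varepsilon^{-2}$ unpredictable messages, and such messages cause errors. Forgoing the gain costs about $\varepsilon N$. The two costs balance at $N^{2/3}$.

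### A. Definitions and Assumptions

Assume $M\ge3$. Let $\mathcal Z=\{-1,1\}\times\{1,\dots,\ell\}$, and for $z=(\sigma,\xi)$ write $\bar z=(-\sigma,\xi)$. Until Section V-D, observations lie in the disjoint union $\mathcal Q\cup\mathcal Z$.

Divide the sensors into groups of two, with one group of three if $M$ is odd. Let $m^+$ be the cyclic successor of $m$ in its group. A *key* $u$ assigns a vector in $\{-1,1\}^\ell$ to each group. Write $u_m$ for the vector of the group containing $m$, and put $U_m(\sigma,\xi)=\sigma u_m(\xi)$.

Let $\mu=\lceil M/2\rceil$. The design $h_u$ uses the quantizers
$$\phi_m(s)=s\quad(s\in\mathcal Q),\qquad\phi_m(z)=(K-1)\frac{1+U_m(z)}2\quad(z\in\mathcal Z),$$
and predicts $1$ exactly when $\sum_m\phi_m(x_m)\ge\mu(K-1)$.

On $\mathcal Z^M$, this is a majority vote of the signs $U_m(x_m)$. As in [16], we use the correlation of majority with parity. Put $\chi_u(\mathbf x)=(-1)^{M-\mu}\prod_mU_m(x_m)$. For uniform $\mathbf x\in\mathcal Z^M$, the identity $\sum_{i\ge\mu}(-1)^i\binom Mi=(-1)^\mu\binom{M-1}{\mu-1}$ and the usual central binomial estimate give
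$$\kappa:=\mathbb E[h_u(\mathbf x)\chi_u(\mathbf x)]=2^{1-M}\binom{M-1}{\mu-1}\ge\frac1{\sqrt{2M}}.\tag{3}$$

*Check samples.* For each $m$ and $t\in\{0,1\}$, fix observations in $\mathcal Q$ for the sensors outside $\{m,m^+\}$, with sum $(\mu-1)(K-1)-t$. This is possible because $2\le\mu\le M-1$. Complete the sample in one of two ways.

- In a *level check*, $(x_m,x_{m^+})=(s,s')\in\mathcal Q^2$ and $y=\operatorname{sgn}(s+s'-K+1-t)$.
- In a *pair check*, $(x_m,x_{m^+})=(z,\bar z)$ with $z\in\mathcal Z$, and $y=(-1)^t$.

The law $P^{\mathrm{chk}}_m$ chooses $t$, then the kind of check, then $(s,s')$ or $z$, all uniformly. Let $P^{\mathrm{chk}}$ be the average of these $M$ laws. Every $h_u$ classifies every check correctly.

*Probe samples.* Fix $0<\varepsilon\le1/2$. Under $P_u$, a sample is drawn from $P^{\mathrm{chk}}$ with probability $1/2$. Otherwise it is a *probe*, for which $\mathbf x$ is uniform on $\mathcal Z^M$ and $\mathbb E[y\mid\mathbf x]=\varepsilon\chi_u(\mathbf x)$. The null law $P_0$ is the same, except that probe labels are fair coins. It does not depend on $u$. Under each law, the samples are i.i.d.

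The *public history* $\mathcal G_n$ consists of the seed, all symbols and labels before time $n$, the times of the earlier probes, and the full observations of the earlier checks. It is used only in the analysis.

### B. Quantization Rule Analysis

The checks do not favor any key. Nevertheless, they force the quantizers to be nearly deterministic, whatever the fusion rule. The starting point, that $K$ inputs which must be distinguished exhaust $K$ symbols, is familiar from zero-error coding [17].

**Lemma 2.** *Fix $F:\mathcal Q^M\to\{-1,1\}$. Let $\phi_1,\dots,\phi_M$ be independent random maps from $\mathcal Q\cup\mathcal Z$ to $\mathcal Q$, and let $\psi_m(x)$ be a most likely value of $\phi_m(x)$. Let $e$ be the error probability of $F\circ\phi$ on an independent sample from $P^{\mathrm{chk}}$. Then, for an independent sample from $P_0$,*
$$\sum_m\Pr\big(\phi_m(x_m)\ne\psi_m(x_m)\big)\le8MK^2e.$$

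*Proof.* Fix $m$. Form a second network by replacing $\phi_m$ with an independent copy $\phi'_m$. Let $F_t(q,q')$ be the output of $F$ when $m$ sends $q$, $m^+$ sends $q'$, and the other sensors quantize their fixed observations for $(m,t)$.

Suppose both networks pass all level checks of $P_m^{\mathrm{chk}}$. Then
$$F_t(\phi_m(s),\phi_{m^+}(s'))=\operatorname{sgn}(s+s'-K+1-t),\tag{4}$$
and the same holds with $\phi_m'$. For $t=0$, the matrix on the right has distinct rows and distinct columns. Hence $\phi_m$ and $\phi_{m^+}$ restrict to bijections of $\mathcal Q$. Moreover, $\phi_m(s)$ is the only symbol that produces row $s$, so $\phi'_m=\phi_m$ on $\mathcal Q$.

Suppose both networks also pass the two pair checks of $P_m^{\mathrm{chk}}$ for a given $z$. By bijectivity, we can write $\phi_m(z)=\phi_m(s)$ and $\phi_{m^+}(\bar z)=\phi_{m^+}(s')$ with $s,s'\in\mathcal Q$. By (4), the check with $t=0$ gives $s+s'\ge K-1$, and the check with $t=1$ gives $s+s'<K$. Thus $s=K-1-s'$. The same argument applies to $\phi_m'$ with the same $s'$, so $\phi'_m(z)=\phi_m(z)$.

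Let $e_m$ be the error probability under $P^{\mathrm{chk}}_m$. Let $p$ be the probability that the first network fails some level check, and let $p(z)$ be the probability that it fails a pair check for $z$. Each level check has mass $1/(4K^2)$, and each pair check has mass $1/(4|\mathcal Z|)$. Hence $p+\mathbb E_zp(z)\le4K^2e_m$.

Under $P_0$, the observation $x_m$ is uniform on $\mathcal Z$ given that it lies in $\mathcal Z$. The two networks have the same law, so
$$\Pr\big(\phi_m(x_m)\ne\phi'_m(x_m)\big)\le8K^2e_m.$$
For any probability vector $(p_q)$, we have $1-\max_qp_q\le1-\sum_qp_q^2$. The same bound therefore holds with $\psi_m$ in place of $\phi'_m$. Summing over $m$ and using $\sum_me_m=Me$ completes the proof. ∎

Next, quantizers chosen without knowledge of the key retain little information about the parity. For a nonempty set $\mathcal B\subseteq\mathcal Z$, let $\alpha_m(\mathcal B)$ be the mean of $U_m$ on $\mathcal B$. For a quantizer $\psi_m$, put
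$$a_m=\sum_{\mathcal B}\frac{|\mathcal B|}{2\ell}\,\alpha_m(\mathcal B)^2,$$
where the sum runs over the nonempty cells into which $\psi_m$ divides $\mathcal Z$.

**Lemma 3.** *Fix quantizers with at most $K'$ cells each, and let $u$ be uniform. For every set $\mathcal I$ of sensors,*
$$\mathbb E_u\prod_{m\in\mathcal I}a_m\le(2K'/\ell)^{|\mathcal I|}.$$

*Proof.* We have $a_m=(2\ell)^{-1}\sum_{\mathcal B}G_{\mathcal B}^2$, where $G_{\mathcal B}=|\mathcal B|^{-1/2}\sum_{z\in\mathcal B}U_m(z)$. The terms for $z$ and $\bar z$ cancel when both are present. Thus $G_{\mathcal B}$ is a Rademacher sum of variance at most one, and $\mathbb EG_{\mathcal B}^6\le15$. By Minkowski's inequality,
$$(\mathbb Ea_m^3)^{1/3}\le15^{1/3}K'/(2\ell)\le2K'/\ell.$$
Apply Hölder's inequality within each group, which has at most three members, and use independence between groups. ∎

### C. Connecting Regret and Communication

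We use the following result of [10, Theorem 6], also stated as [11, Lemma 1]. Let $|\rho|\le1$, and let $(U,V)\in\{-1,1\}^2$ have a law of the form $\Pr(U=i,V=j)=\nu(i)\nu'(j)(1+\rho ij)$. Then every Markov chain $O-U-V$ satisfies
$$I(O;V)\le\rho^2I(O;U).\tag{5}$$

The next lemma is the interactive inequality of [10], [11], written for pairs that need not be identically distributed. We include a proof because we need this form. The conditioning is that of [18].

**Lemma 4.** *Let $(A_i,B_i)$ be finitely many independent pairs on finite sets, with laws*
$$\nu_i(a)\,\nu_i'(a')\,\big(1+\rho_iU_i(a)V_i(a')\big),\tag{6}$$
*where $U_i,V_i$ take values in $\{-1,1\}$ and $|\rho_i|\le\varepsilon$. Two parties holding $A=(A_i)$ and $B=(B_i)$ run a deterministic interactive protocol. Let $P$ be the law of its transcript $\Pi$. Let $\bar P$ be the law of the transcript when $A$ and $B$ are instead independent, with the same marginals. Then $D(P\Vert\bar P)\le\varepsilon^2H(\Pi)$, where the entropy is taken under $P$.*

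*Proof.* Put $\delta=I(A;B)-I(A;B\mid\Pi)$. Independent inputs remain independent given a transcript. The chain rule for relative entropy therefore gives $I(A;B)\ge D(P\Vert\bar P)+I(A;B\mid\Pi)$, that is, $D(P\Vert\bar P)\le\delta$.

Let $W_i=(A_{<i},B_{>i})$. The chain rule also gives $I(A;B\mid\Pi)\ge\sum_iI(A_i;B_i\mid\Pi,W_i)$. Hence $\delta\le\sum_i\delta_i$, where
$$\delta_i=I(A_i;B_i\mid W_i)-I(A_i;B_i\mid\Pi,W_i).$$

Given $W_i$, the variables $A_{>i}$, $B_{<i}$ and $(A_i,B_i)$ are independent, so the first two act as private coins. Condition further on any prefix of the transcript. The pair $(A_i,B_i)$ still has a law of the form (6), and $A_i-U_i-V_i-B_i$ is a Markov chain. The next message is independent of the receiver's variable given the sender's.

Let $i_{\rm s}$ and $i_{\rm r}$ be the conditional information that this message carries about the sender's and the receiver's variable. By (5) and data processing, $i_{\rm r}\le\varepsilon^2i_{\rm s}$. The message contributes $i_{\rm r}$ to $\delta_i$, and it contributes $i_{\rm s}-i_{\rm r}$ to
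$$\iota_i=I(A_i;\Pi\mid B_i,W_i)+I(B_i;\Pi\mid A_i,W_i).$$
Summing over messages gives $(1-\varepsilon^2)\delta_i\le\varepsilon^2\iota_i$.

Since the pairs are independent, $\iota_i\le I(A_i;\Pi\mid B,A_{<i})+I(B_i;\Pi\mid A,B_{>i})$. Therefore
$$\sum_i\iota_i\le I(A;\Pi\mid B)+I(B;\Pi\mid A)=H(\Pi)-\delta.$$
Thus $(1-\varepsilon^2)\delta\le\varepsilon^2(H(\Pi)-\delta)$, which gives $\delta\le\varepsilon^2H(\Pi)$. ∎

Now fix a network strategy. Let $R$ be the supremum, over all i.i.d. data laws, of its expected regret against the best $h_u$ in hindsight. Define the *probe score* $S=\sum y_n\hat y_n$, where the sum runs over the probe times.

**Lemma 5.** *For any link alphabets, $R\ge\sqrt{N/8}$. If, for some key $u$, the laws of $S$ under $P_u$ and $P_0$ are within total variation distance $\kappa/2$, then $R\ge\varepsilon\kappa N/20$.*

*Proof.* Let every sensor always observe the same $z\in\mathcal Z$, and let the labels be fair coins. Both constant predictions are realized by keys. Khintchine's inequality gives $R\ge\frac12\mathbb E|\sum_ny_n|\ge\sqrt{N/8}$.

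Given the past, each increment of $S$ has variance at most one. Its conditional mean is zero under $P_0$ and at most $\varepsilon/2$ under $P_u$. The expected positive part of a centered variable is at most half its standard deviation. Applying this to the martingale part of $S$ gives
$$\mathbb E_{P_0}S_+\le\sqrt N/2,\qquad\mathbb E_{P_u}(S-\varepsilon N/2)_+\le\sqrt N/2.$$
The total variation bound, applied to $\min\{S_+,\varepsilon N/2\}$, then yields $\mathbb E_{P_u}S\le\varepsilon\kappa N/4+\sqrt N$.

The design $h_u$ makes no errors on checks. By (3), its probe score has mean $\varepsilon\kappa N/2$. Each probe error lowers the score by two, so
$$R\ge\varepsilon\kappa N/8-\sqrt N/2\ge\varepsilon\kappa N/8-\sqrt2R.$$
The claim follows because $8(1+\sqrt2)<20$. ∎

For the main estimate, put
$$\lambda=\ln(2NMK),\qquad\theta=\frac1{5000\,M^3K\sqrt\lambda}.$$

**Proposition 1.** *Let $\ell=2Kg$ for a positive integer $g$. Suppose the spare symbol is available on a fixed set of at most $N/r+1$ times. Every strategy for sensors with memory satisfies*
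$$R\ge\theta\min\Big\{N^{2/3},\ \sqrt{rN},\ \sqrt{g^{M-1}N}\Big\}.$$

*Proof.* **Step 1: few messages are unpredictable.** Let $\phi_{m,n}(x)$ be the symbol that sensor $m$ would send at time $n$ on observing $x$. This map is determined by $\mathcal G_n$ and the sensor's earlier probe observations.

Under $P_0$, the probe observations of different sensors are independent given the seed, the labels, the probe times and the check samples. Specifying the earlier symbols imposes a separate constraint on each sensor's observations. Hence $\phi_{1,n},\dots,\phi_{M,n}$ are independent given $\mathcal G_n$. The fusion rule at time $n$ is determined by $\mathcal G_n$.

At times without the spare symbol, let $\psi_{m,n}(x)$ be a most likely value of $\phi_{m,n}(x)$ given $\mathcal G_n$ under $P_0$. At the other times, put $\psi_{m,n}\equiv0$. These *nominal quantizers* are functions of $\mathcal G_n$ that do not involve $u$. We use the same functions in every experiment below. A *deviation* is a pair $(n,m)$ with $q_{m,n}\ne\psi_{m,n}(x_{m,n})$.

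Under $P_0$, every strategy errs on a probe with probability $1/2$. Comparison with a fixed $h_u$ shows that the expected number of errors on checks is at most $R$. Put $T=R+N/r$. Each sample is a check with probability $1/2$, so Lemma 2 bounds the expected number of deviations by
$$16MK^2R+M(N/r+1)\le17MK^2T.$$
Here we used $K^2R\ge1$, which follows from Lemma 5.

Let $\Delta=\lfloor136MK^2T/\kappa\rfloor+1$, so that $\Delta\le162MK^2T/\kappa$. Define $\tilde S=S$ if there are fewer than $\Delta$ deviations, and $\tilde S=\bot$ otherwise. By Markov's inequality,
$$P_0(\tilde S=\bot)\le\kappa/8.\tag{7}$$

**Step 2: decoupling the sensors one at a time.** Fix a key $u$. At time $n$, the nominal quantizers divide $\mathcal Z^M$ into boxes $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_M$.

For $j=1,\dots,M$, define an experiment $\mathcal E_j$ that runs the strategy as under $P_u$ but generates each probe as follows. First draw its box and label $(\mathcal B,y)$ according to $P_u$. Then draw $x_1,\dots,x_{j-1}$ and the block $(x_j,\dots,x_M)$ independently, each from its $P_u$-marginal given $(\mathcal B,y)$. The experiment $\mathcal E_1$ is $P_u$.

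In $\mathcal E_j$, the law of $\mathbf x$ given $(\mathcal B,y)$ has the form (6) for the split between $x_j$ and all other coordinates. Indeed, the first $j-1$ coordinates contribute a factor that does not involve $x_j$. The law of the remaining block is proportional to
$$\prod_{m\ge j}\mathbb 1(x_m\in\mathcal B_m)\cdot\Big(1+\rho\,U_j(x_j)\prod_{m>j}U_m(x_m)\Big),$$
where
$$\rho=(-1)^{M-\mu}\,\varepsilon y\prod_{m<j}\alpha_m(\mathcal B_m),\qquad|\rho|\le\varepsilon.$$
For $j<M$, making the two sides independent while keeping their marginals gives exactly the law used in $\mathcal E_{j+1}$.

We simulate both experiments with one two-party protocol. The boxes are chosen adaptively, so we sample all possibilities in advance.

- The *public coins* specify the seed, the probe times and the check samples. They also specify an independent draw of $(\mathcal B,y)$ for every time and every possible tuple of nominal quantizers.
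- A *table*, independent of these coins, contains an independent vector $\mathbf x$ for every triple $(n,\mathcal B,y)$, drawn from the corresponding conditional law. The first party holds coordinate $j$ of every entry, and the second party holds the rest.

The first party simulates sensor $j$, and the second simulates the other sensors. Inductively, both know $\mathcal G_n$, and hence the nominal quantizers. At a probe time, they read $(\mathcal B,y)$ from the public coins and use the corresponding table entry. Entries with time index $n$ have not influenced $\mathcal G_n$, so this sample has the required law.

At both check and probe times, each party knows all the nominal symbols $\psi_{m,n}(x_{m,n})$. The parties announce the actual symbols in sensor order, and they stop at the $\Delta$th deviation.

The public coins and the transcript determine $\tilde S$. Given the coins, the transcript is determined by a list of at most $\Delta$ triples $(n,m,q_{m,n})$. Its entropy is therefore at most $\Delta\ln(NM(K+1)+1)\le\Delta\lambda$.

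Apply Lemma 4 to the table for each value of the coins, use Pinsker's inequality, and average over the coins. The laws of $\tilde S$ in $\mathcal E_j$ and $\mathcal E_{j+1}$ are then within total variation distance $\varepsilon\sqrt{\Delta\lambda/2}$. Writing $\mathrm{TV}$ for the distance between laws of $\tilde S$, we obtain, for every key,
$$\mathrm{TV}(P_u,\mathcal E_M)\le9\varepsilon KM^{3/2}\sqrt{\lambda T/\kappa}.\tag{8}$$

**Step 3: the decoupled experiment is close to the null.** In both $\mathcal E_M$ and $P_0$, the coordinates of a probe are independent given $(\mathcal B,y)$. Given the past, the relative entropy of a probe under $P_0$ with respect to $\mathcal E_M$ is therefore at most the sum over $m$ of the relative entropies of $(\mathcal B,y,x_m)$.

The pair $(\mathcal B,x_m)$ has the same law in both experiments. Given this pair, the label is fair under $P_0$, while its mean in $\mathcal E_M$ is $\pm\varepsilon\prod_{i\ne m}\alpha_i(\mathcal B_i)$. The relative entropy of a fair sign with respect to a sign of mean $v$ is
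$$-\tfrac12\ln(1-v^2)\le v^2\qquad(|v|\le1/2).\tag{9}$$
The cells $\mathcal B_i$ are independent. A probe thus contributes at most $\varepsilon^2\sum_m\prod_{i\ne m}a_i$, where the $a_i$ are computed from the current nominal quantizers. Checks contribute nothing.

The chain rule averages these contributions under $P_0$, where the law of the nominal quantizers does not depend on $u$. By Lemma 3 with $K'=K$, the relative entropy of the whole process, averaged over $u$, is at most $NM\varepsilon^2g^{1-M}/2$. Pinsker's inequality then gives a key with
$$\mathrm{TV}(\mathcal E_M,P_0)\le\frac\varepsilon2\sqrt{NMg^{1-M}}.\tag{10}$$

**Step 4: choosing $\varepsilon$.** Take
$$\varepsilon=\min\left\{\frac{\kappa^{3/2}}{72KM^{3/2}\sqrt{\lambda T}},\ \frac\kappa2\sqrt{\frac{g^{M-1}}{NM}}\right\}.$$
This is at most $1/2$, because $T\ge8^{-1/2}$. The right sides of (8) and (10) are at most $\kappa/8$ and $\kappa/4$. Together with (7), they give, for every set $E$,
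$$P_u(S\in E)\le P_u(\tilde S\in E\cup\{\bot\})\le P_0(S\in E)+\kappa/2.$$
Lemma 5 now yields $R\ge\varepsilon\kappa N/20$.

If the second term defines $\varepsilon$, then (3) gives $R\ge\sqrt{g^{M-1}N}/(80M^{3/2})$. Otherwise,
$$R\sqrt{R+N/r}\ge\frac{\kappa^{5/2}N}{1440KM^{3/2}\sqrt\lambda}\ge\sqrt2\,\theta N.$$
When $R\ge N/r$, this gives $R\ge(\theta N)^{2/3}\ge\theta N^{2/3}$. When $R<N/r$, it gives $R\ge\theta\sqrt{rN}$. ∎

### D. Convergence Analysis

A large observation alphabet can hold many copies of the construction. Assume $M\ge3$, and put $\Lambda=\lfloor(L-K)/(4K)\rfloor$.

**Theorem 2.** *For all positive integers $g,C$ with $gC\le\Lambda$ and $C\le N$,*
$$R_r(N)\ge\frac\theta2\min\Big\{C^{1/3}N^{2/3},\ \sqrt{rCN},\ \sqrt{g^{M-1}CN}\Big\}.$$

*Proof.* Inside $\mathcal X$, choose one copy of $\mathcal Q$ and $C$ copies of $\mathcal Z$ with $\ell=2Kg$, all disjoint. Divide time into $C$ consecutive blocks of length at least $N/(2C)$. Block $i$ uses $\mathcal Q$ and the $i$th copy of $\mathcal Z$.

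Fix a strategy, and choose the data one block at a time. Once the earlier data are fixed, all earlier symbols are functions of the seed. The continuation is therefore a valid strategy for the next block. By Proposition 1 and averaging, some deterministic sequence for that block forces regret at least
$$\theta\min\Big\{(N/2C)^{2/3},\ \sqrt{rN/2C},\ \sqrt{g^{M-1}N/2C}\Big\}$$
against its best key. Here we used that $\theta$ decreases with the horizon.

The designs of the $C$ best keys share their decision function and their quantizer values on $\mathcal Q$. Their remaining quantizer values concern disjoint sets of observations. They therefore combine into one design in $\mathcal D$, and summing over the blocks proves the theorem. ∎

**Corollary 1.** *Let $M\ge3$ and $L\ge9K$.*

*(i) For every $r$ and every $N\le8^ML$, up to factors polynomial in $M$, $K$ and $\ln L$,*
$$R_r(N)\asymp\min\Big\{N,\ L^{1/3}N^{2/3},\ \sqrt{rLN}\Big\}.$$

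*(ii) For every $N$, with $\beta=\frac13+\frac1{9M-12}$,*
$$R_\infty(N)\ge\frac\theta4\min\Big\{N,\ \Lambda^\beta N^{1-\beta},\ \sqrt{\Lambda^{M-1}N}\Big\}.$$

*Proof.* (i) The upper bound follows from Theorem 1 and (1). For the lower bound, take $g=2$ and $C=\min\{N,\lfloor\Lambda/2\rfloor\}$. Then either $C=N$ or $C\ge L/(18K)$. In both cases $N/C\le144K\cdot8^{M-1}$, so
$$\sqrt{2^{M-1}CN}\ge(144K)^{-1/6}C^{1/3}N^{2/3}.$$
Since $\lambda=O(M+\ln L)$, Theorem 2 gives the claim.

(ii) If $N\le\Lambda$, take $(g,C)=(1,N)$. If $N\ge\Lambda^{3M-3}$, take $(g,C)=(\Lambda,1)$. Otherwise, let $\gamma=(N/\Lambda)^{1/(3M-4)}\in[1,\Lambda]$, and take $g=\lceil\gamma\rceil$ and $C=\lfloor\Lambda/g\rfloor\ge\Lambda/(4\gamma)$. Both finite terms in Theorem 2 are then at least $\frac12N\gamma^{1-M}=\frac12\Lambda^\beta N^{1-\beta}$. ∎

**Remark 1.** The exponent $2/3$ does not rely on a changing environment. Take $K=2$, $L=18$, $g=2$, $r=\infty$ and $N=8^{M-1}$ in Proposition 1. Every strategy then has expected regret $\Omega(N^{2/3}/\ln^{7/2}N)$ on some i.i.d. law. With a third symbol, Theorem 1 gives $O(\sqrt N\ln^2N)$ on every sequence. In particular, no bound of the form $\mathrm{poly}(M,L)\,N^{2/3-\eta}$ with $\eta>0$ holds over one-bit links.

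**Remark 2.** Some limit on the horizon is necessary in part (i). The last term of Theorem 1 eventually gives a square-root rate, with a coefficient of order $L^{(M+1)/2}$ for fixed $M$ and $K$. Part (ii) shows that this coefficient cannot be reduced below order $L^{(M-1)/2}$, apart from logarithms.

Finally, extra symbols help little if the sensors cannot store observations. The argument resembles the lower bounds for polynomial bandits in [19].

**Theorem 3.** *Let $M\ge3$, $K'\ge K$ and $\Lambda'=\lfloor(L-K)/(4K')\rfloor\ge1$. Then*
$$R^{\mathrm{ml}}_{K'}(N)\ge\frac1{40M}\min\Big\{N,\ \sqrt{(\Lambda')^MN}\Big\},$$
*and the bound holds even for i.i.d. data.*

*Proof.* Take $\ell=2K'\Lambda'$. The actual quantizers are now functions of $\mathcal G_n$, so a probe adds only its box and label to the public history. Given the box, the label has mean $\pm\varepsilon\prod_m\alpha_m(\mathcal B_m)$ under $P_u$.

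By (9), the chain rule and Lemma 3, there is a key for which the relative entropy of $\mathcal G_{N+1}$ under $P_0$ with respect to $P_u$ is at most $N\varepsilon^2(\Lambda')^{-M}/2$. Choose $\varepsilon=\min\{1/2,\ \kappa\sqrt{(\Lambda')^M/N}\}$. Since $S$ is a function of $\mathcal G_{N+1}$, Pinsker's inequality gives the hypothesis of Lemma 5. That lemma and (3) complete the proof. ∎

For example, suppose memoryless sensors discard only four bits of each observation, so that $K'=L/16\ge K$. Then the worst-case accuracy gap is at least $1/(40M)$ for every $N\le3^M$. Sensors with memory reach the centralized order $\sqrt{LN}$ with only $K+1$ symbols.

## VI. Conclusion and Future Work

We determined the cost of training a decentralized detector over its own links. For $L\le N\le8^ML$, the accuracy gap has order $(L/N)^{1/3}$ when the links have exactly as many symbols as the benchmark quantizers. It has order $(L/N)^{1/2}$ when they have one more. Both rates require sensor memory.

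Several questions remain open. We have not matched the polynomial factors in $M$, $K$ and $\ln L$, and the converse does not cover two sensors. For fixed $M$ and $K$ and arbitrary horizons, our bounds on $R_\infty(N)$ can differ by a factor of order $L$, apart from logarithms. Our proof of the factor $L^{1/3}$ uses data that change between blocks, and we do not know whether that factor is necessary for i.i.d. data. Finally, Algorithm 1 keeps a weight for every design and is not computationally efficient. Its spare-symbol upload does not depend on the learner, so it could also supply MSOKSQ with raw training samples.
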